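\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\g}{\mathfrak g}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Weighted Centers in Conic Optimization]{A Classification of Weighted Centers with Convex Weight Regions in Conic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In linear optimization, weighted analytic centers match weight vectors one-to-one with strictly feasible primal-dual solutions. The weights that share a primal solution form a convex region, and so do those that share a dual solution. Karimi, Moazeni and Tun\c{c}el built an interactive cutting-plane method on this geometry and asked for its extension to semidefinite programming. We determine all cones on which the geometry survives. A continuous one-to-one notion of weighted center with one convex family of regions exists if and only if the cone is symmetric, and with both families if and only if it is an orthant. We list all notions with a convex family. For semidefinite programming they are, up to a change of coordinates, $SYS=W$ and $YSY=W$. If the centers need only fill the primal region, the cutting-plane method extends to all hyperbolic programs, with self-concordant weighted barriers and an iteration bound independent of the data. For a typical convex body no such extension exists.
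\end{abstract}
\maketitle

\section{Introduction}
Weighted analytic centers allow us to move through the interior of a polytope by changing the weights of its constraints. They underlie target-following interior-point methods \cite{KMNY,JRTV}. Karimi, Moazeni and Tun\c{c}el \cite{KMT} applied them to robust optimization. A decision maker (DM), whose concave utility is unknown, is shown a weighted center, and the DM's answer becomes a linear cut in the space of weights. The method rests on three properties of the equations $w_i=s_iy_i$, which link a weight $w$, a slack vector $s$ and a dual vector $y$.
\begin{itemize}
\item \textbf{Uniqueness and completeness:} every weight determines one strictly feasible $(s,y)$, and every such $(s,y)$ comes from one weight.
\item \textbf{Convex primal regions:} the weights with a given $s$ form a convex set $W_s$, so a single cut can pass through all of them.
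\item \textbf{Convex dual regions:} the weights with a given $y$ form a convex copy $W_y$ of the feasible region, on which the DM's answers are linear inequalities.
\end{itemize}
Robust models often have second-order or semidefinite constraints. The extension of this theory to semidefinite programming (SDP) was left open in \cite[Section 6.1]{KMT}.

\subsection{Some limitations of known weighted centers}
Attaching a scalar weight to each $\log\det$ barrier does not reach every feasible point \cite{KMT}. Richer notions were proposed by Monteiro and Pang \cite{MP}, Monteiro and Zanj\'acomo \cite{MZ}, and Sturm and Zhang \cite{SZ}. Chua \cite{Chua} gave the first notion for SDP that is both unique and complete, and later extended it to general cones by using chains of faces \cite{Chua2}. These constructions of Chua are not linear in the weight, and they were not designed to give convex regions.

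Each of these papers studies particular formulas. To our knowledge, it has not been determined which of the three properties can hold together, or on which cones.

\subsection{Contributions and overview of this paper}
Our main result, Theorem \ref{main}, answers this question. We assume no formula and no barrier function, and the only regularity we require is continuity. Table \ref{tab} summarizes the answer.

\begin{table}[ht]
\caption{What survives from linear optimization.}\label{tab}
\begin{tabular}{p{6.3cm}|p{5.5cm}}
\textbf{Requirement}&\textbf{Where it can be met}\\ \hline
Unique and complete&All cones (\cite{Chua2}; Appendix \ref{appA})\\ \hline
Unique and complete, with one convex family of regions&Exactly the symmetric cones\\ \hline
Unique and complete, with both convex families&Exactly the orthants\\ \hline
Primal region covered, with linear cuts and self-concordance&All hyperbolic programs, but only a meagre set of convex bodies
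\end{tabular}
\end{table}

The key step is a characterization of symmetric cones by a product that need not be commutative (Theorem \ref{algebra}). The closest results we know concern the commutative case, which arises for automorphisms of tube domains \cite{KMO,Tsuji}, and Walsh's characterization by gauge-reversing maps \cite{Walsh}. We need the noncommutative case because a notion of weighted center need not come from a gradient.

The classification shows that something must be given up for SDP. We show that it suffices to give up completeness on the dual side and to keep just one convex dual region. The algorithm of \cite{KMT} then extends to SDP and to all hyperbolic programs (Theorem \ref{conv}). In contrast with the universal barrier of \cite{NN}, this construction has no analogue for general convex sets (Theorem \ref{generic}).

Section \ref{notions} contains the definitions and the results we quote. Section \ref{class} proves the classification, and Section \ref{alg} develops the algorithm. Section \ref{con} treats general convex bodies and concludes.

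\section{Formulation, notation, and standard facts}\label{notions}
Let $E$ be a real vector space of dimension $N\ge2$. Let $K\subset E$ be a \emph{regular} cone: closed, convex, pointed, and with nonempty interior. Its dual cone is $K^*\subset E^*$, and $s\succeq s'$ means $s-s'\in K$. A subspace $L\subseteq E$ and points $b\in\inte K$, $c\in\inte K^*$ define a \emph{strictly feasible instance}
\[
\cP:=(b+L)\cap\inte K,\qquad \cD:=(c+L^\perp)\cap\inte K^*.
\]
All subspaces are allowed, including $\{0\}$ and $E$.

\begin{definition}
A \emph{weight map} for $K$ is a continuous map $\Psi$ from $\inte K\times\inte K^*$ to a set $\Omega\subseteq\R^N$ that maps $\cP\times\cD$ bijectively onto $\Omega$ for every strictly feasible instance. The \emph{regions} of an instance are
\[
W_s:=\Psi(\{s\}\times\cD)\quad(s\in\cP),\qquad W_y:=\Psi(\cP\times\{y\})\quad(y\in\cD).
\]
\end{definition}

Let $G$ be the identity component of the group of linear automorphisms of $K$, and let $\g$ be its Lie algebra. The cone is \emph{symmetric} if $G$ is transitive on $\inte K$ and $K=K^*$ for some inner product. We use the following facts.

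\begin{itemize}
\item[(F1)] A linear map $X$ is in $\g$ if and only if $\ip{z}{Xk}=0$ for all $k\in K$, $z\in K^*$ with $\ip zk=0$ \cite{SV}. Hence the Lie algebra of a direct sum of cones is the direct sum of their Lie algebras.

\item[(F2)] There is a bijection $s\mapsto s^*$ from $\inte K$ to $\inte K^*$ with $(gs)^*=(g^*)^{-1}s^*$ for $g\in G$ \cite[Chapter I]{FK}. So $G$ is transitive on $\inte K$ if and only if its adjoint group is transitive on $\inte K^*$.

\item[(F3)] A symmetric cone is the cone of squares of a Euclidean Jordan algebra with unit $e$, and is a direct sum of irreducible symmetric cones \cite{FK}. We then identify $E^*$ with $E$. Jordan multiplications lie in $\g$, and all faces are exposed. For an irreducible cone of dimension greater than one, the extreme rays form a compact manifold of positive dimension. The quadratic representation $P(s)$ is self-adjoint, and $P(s)\in G$ for $s\in\inte K$. The derivative of $s\mapsto s^{-1}$ is $-P(s)^{-1}$. For $y,w\in\inte K$, the equation $P(s)y=w$ has a unique solution $s\in\inte K$ \cite{NT}. For symmetric matrices, $P(S)Y=SYS$.

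\item[(F4)] A continuous injection from a connected open subset of $\R^N$ into $\R^N$, $N\ge2$, that preserves collinearity is the restriction of a projective transformation \cite{Shiffman}.

\item[(F5)] A continuous monotone map on an open convex set has locally bounded variation \cite{AA}.

\item[(F6)] A Lie algebra of linear maps that acts irreducibly is the direct sum of its center and a semisimple algebra. A semisimple Lie algebra of real linear maps is closed under adjoints for a suitable inner product \cite{Mostow}.

\item[(F7)] (Liouville's theorem for Jordan algebras \cite{Bertram}.) Let $K$ be irreducible and symmetric, of dimension greater than one. A smooth vector field on a connected open subset of $E$ whose derivative is everywhere in $\g$ has the form $s\mapsto b+Xs+P(s)c$, with $b,c\in E$ and $X\in\g$.
\end{itemize}

\section{Weight maps with convex regions}\label{class}

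\subsection{The classification}
When we say that all regions $W_s$ are convex, we mean this for every instance.

\begin{theorem}\label{main}
Let $K$ be a regular cone.
\begin{enumerate}
\item[(a)] $K$ has a weight map with all regions $W_s$ convex if and only if $K$ is symmetric.
\item[(b)] Let $K=K_1\oplus\cdots\oplus K_r$, with each $K_i$ irreducible and symmetric. The weight maps with all $W_s$ convex are exactly the maps
\begin{equation}\label{list}
\Psi(s,y)=\pi(w_1,\ldots,w_r),\qquad
w_i=\begin{cases}P(s_i)y_i,&\dim K_i>1,\\ \varphi_i(s_i)\,y_i,&\dim K_i=1.\end{cases}
\end{equation}
Here each $\varphi_i$ is an increasing homeomorphism of $(0,\infty)$, and $\pi$ is a projective transformation that is finite on $\inte K$.
\item[(c)] $K$ has a weight map with all $W_s$ and all $W_y$ convex if and only if $K$ is linearly isomorphic to $\R^N_+$.
\end{enumerate}
\end{theorem}

Exchanging $K$ and $K^*$ gives the versions of (a) and (b) for the regions $W_y$.

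\begin{example}
Consider the positive semidefinite matrices of order at least two. Up to $\pi$, the only weight map with convex $W_s$ is $W=SYS$. Its centers are defined by the barrier $\tr(WS^{-1})$. The only one with convex $W_y$ is $W=YSY$. In particular, no formula that is linear in $Y$ and homogeneous of degree one in $S$ is a weight map. Examples of such formulas are $SY+YS$ and $S^{1/2}YS^{1/2}$.
\end{example}

We begin with the elementary direction.

\begin{proposition}\label{exist}
Every map \eqref{list} is a weight map with all $W_s$ convex.
\end{proposition}
\begin{proof}
Since $\pi$ is injective and preserves convexity, we may omit it. Then $\Psi$ is linear in $y$, so $W_s$ is convex. For $w\in\inte K$, let
\[
\Phi_w(s):=\sum_{\dim K_i>1}\ip{w_i}{s_i^{-1}}+\sum_{\dim K_i=1}w_i\int_{s_i}^1\frac{dt}{\varphi_i(t)}.
\]
We have $\Psi(s,y)=w$ if and only if $y=-\nabla\Phi_w(s)$. The second derivative of $\ip{w_i}{s_i^{-1}}$ at the unit, in a direction $h\neq0$, is $2\ip{w_i}{h^2}>0$. By applying automorphisms we see that $\Phi_w$ is strictly convex everywhere. Its gradient blows up at the boundary and maps $\inte K$ onto $-\inte K$.

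Therefore the closure of $\ip c\cdot+\Phi_w$ has a unique unconstrained minimizer, and hence compact level sets. It has a minimizer on $b+L$. This minimizer is in $\inte K$ because the gradient blows up \cite[Section 26]{Rock}, and so it is unique. The optimality condition is $-\nabla\Phi_w(s)\in c+L^\perp$. Thus $w$ has exactly one preimage in $\cP\times\cD$.
\end{proof}

\subsection{From convex regions to a product}
We first show that convexity forces linearity in $y$, and that uniqueness forces monotonicity.

\begin{lemma}\label{normal}
Let $\Psi$ be a weight map with all $W_s$ convex. There are a projective transformation $\pi$ and a continuous map $T:\inte K\to G$ such that $\Psi(s,T(s)^*w)=\pi(w)$ for all $s\in\inte K$ and $w\in\inte K^*$, and
\begin{equation}\label{mono}
\bigl(T(s)-T(s')\bigr)(s'-s)\in K\setminus\{0\}\qquad\text{for } s\ne s'.
\end{equation}
For each $w$, the map $y_w(s):=T(s)^*w$ is a bijection from $\inte K$ to $\inte K^*$.
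\end{lemma}
\begin{proof}
Taking $L=\{0\}$ shows that $\Psi(s,\cdot)$ is a bijection from $\inte K^*$ to $\Omega$. By invariance of domain, it is a homeomorphism. Now take $L$ to be a hyperplane. The image of a chord of $\inte K^*$ is convex and homeomorphic to an interval, so it lies on a line. By (F4), $\Psi(s,\cdot)$ is projective.

Fix $s^0$, and put $\pi:=\Psi(s^0,\cdot)$ and $R(s):=\pi^{-1}\circ\Psi(s,\cdot)$. This projective automorphism of $\inte K^*$ lifts to a linear automorphism of $K^*\times\R_+$. The lift is unique up to a positive factor and, once normalized, is continuous in $s$. The ray $\{0\}\times\R_+$ is isolated among the extreme rays of $K^*\times\R_+$. Since $R(s^0)$ is the identity, every lift fixes this ray. Likewise, its adjoint fixes the corresponding ray of $K\times\R_+$. So the lift is block diagonal, and $R(s)$ is linear. Put $T(s):=(R(s)^{-1})^*$. Taking $L=E$ shows that $y_w$ is a bijection.

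Suppose that $\ip{y_w(s)-y_w(s')}{s'-s}=0$ for some $s\ne s'$. With $L=\R(s'-s)$, two points of one instance then have the same weight, which is impossible. The set of triples $(s,s',w)$ with $s\neq s'$ is connected, so this inner product has a constant sign. If the sign is positive, \eqref{mono} follows.

Suppose that it is negative, so that $y_w$ is monotone increasing. Take $a\in\inte K$, $k\in\partial K$ and $L=\R a$. By varying $c$, we see that $t\mapsto\ip{y_w(k+ta)}{a}$ maps $(0,\infty)$ onto $(0,\infty)$. It is increasing, so $y_w(k+ta)\to0$ as $t\downarrow0$. Monotonicity now gives $\ip{y_w(a)}{a-k}\ge0$ for every $k\in\partial K$. This fails for large $k$.
\end{proof}

The map $T$ is not known to be differentiable, so we differentiate \eqref{mono} on average.

\begin{lemma}\label{average}
If a continuous map $T:\inte K\to G$ satisfies \eqref{mono}, then there is a linear map $\Lambda:E\to\g$ such that
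\begin{equation}\label{squares}
\Lambda(h)h\in K\setminus\{0\}\qquad\text{for all }h\ne0.
\end{equation}
\end{lemma}
\begin{proof}
Each $-y_w$ is monotone, so $T$ has locally bounded variation by (F5). Its difference quotients in a direction $h$ are therefore locally bounded in $L^1$, and they converge weakly to the measure $\partial_hT$. Fix a nonzero continuous function $\chi\ge0$ with compact support in $\inte K$. Define
\[
\Lambda(h):=-\int\chi\,T^{-1}\,d(\partial_hT)
=\lim_{t\downarrow0}\frac1t\int\chi(s)\bigl(I-T(s)^{-1}T(s+th)\bigr)\,ds .
\]
The first expression is linear in $h$. Since $T(s)^{-1}T(s+th)\in G$, the distance from $I-T(s)^{-1}T(s+th)$ to $\g$ is $O(\|T(s+th)-T(s)\|^2)$. By uniform continuity and the $L^1$ bound, the integral of this error is $o(t)$. Hence $\Lambda(h)\in\g$. By \eqref{mono}, $\Lambda(h)h\in K$.

Fix $w\in\inte K^*$ and $h\ne0$. Choose $\kappa>0$ with $(T(s)^{-1})^*w-\kappa w\in K^*$ on the support of $\chi$. Then $\ip w{\Lambda(h)h}\ge\kappa\int\chi\,dm$, where $m:=-\partial_h\ip w{T(\cdot)h}$. The function $\ip w{T(\cdot)h}$ strictly decreases along every line in direction $h$. So $m$ is a nonnegative measure with full support, and $\ip w{\Lambda(h)h}>0$.
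\end{proof}

\subsection{A characterization of symmetric cones}
We may view $\Lambda(h)k$ as a product of $h$ and $k$. The next theorem assumes no identity for this product.

\begin{theorem}\label{algebra}
A regular cone $K$ is symmetric if and only if there is a linear map $\Lambda:E\to\g$ satisfying \eqref{squares}.
\end{theorem}
\begin{proof}
If $K$ is symmetric, take the Jordan product. Conversely, let $\Lambda$ be given. If $K$ is a direct sum, then by (F1) each summand inherits such a map. Half-lines are symmetric. So we may assume that $K$ is not a nontrivial direct sum.

\emph{Step 1: transitivity.} Let $w\in\inte K^*$. The map $h\mapsto\Lambda(h)^*w$ is injective, because $\ip{\Lambda(h)^*w}h>0$ for $h\neq0$. Hence it is onto, and every orbit in $\inte K^*$ is open. By connectedness there is only one orbit. By (F2), $G$ is also transitive on $\inte K$.

\emph{Step 2: irreducibility.} Suppose that $V$ is an invariant subspace with $0\ne V\ne E$. By Step 1, $V$ misses $\inte K$ and $V^\perp$ misses $\inte K^*$. By separation, both $V^\perp\cap K^*$ and $V\cap K$ are nonzero. Put
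\[
M:=(V^\perp\cap K^*)^\perp,\qquad C:=M\cap K,\qquad V_1:=\operatorname{span}C.
\]
These sets are $G$-invariant, and $0\ne V_1\subseteq M\ne E$. We claim that
\begin{equation}\label{nil}
\Lambda(k)E\subseteq M\quad\text{and}\quad\Lambda(k)M\subseteq V_1\qquad\text{for all }k\in V_1.
\end{equation}
For $z\in V^\perp\cap K^*$, the quadratic form $h\mapsto\ip z{\Lambda(h)h}$ is positive semidefinite and vanishes at $k$. So $\ip z{\Lambda(k)h+\Lambda(h)k}=0$ for all $h$. Since $\Lambda(h)k\in V_1$, the first inclusion follows. For $h\in M$ we have $\Lambda(h)h\in M\cap K\subseteq V_1$. Polarization gives $\Lambda(k)h+\Lambda(h)k\in V_1$, and the second inclusion follows.

Fix $w\in\inte K^*$. The bilinear form $\ip w{\Lambda(k)u}$ is nondegenerate on $V_1\times V_1$. Choose $k\in V_1$ such that $\ip w{\Lambda(k)u}=\ip wu$ for all $u\in V_1$, and let $X:=\Lambda(k)$. The maps $Q_t:=\exp(t(X-I))|_{V_1}$ preserve the compact base $\{u\in C:\ip wu=1\}$, which spans $V_1$. So they form a bounded group. It follows that $X$ is invertible on $V_1$, and that $Q_{t_j}\to I$ along some sequence $t_j\to+\infty$.

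By \eqref{nil}, $X^2E=V_1$. Hence $E=V_1\oplus V_0$, where $V_0:=\ker X^2$. Let $u+v\in K$, with $u\in V_1$ and $v\in V_0$. For all real $t$,
\[
\exp(tX)(u+v)=\exp(t)\,Q_tu+v+tXv\in K.
\]
Dividing by $\exp(t)$ and letting $t=t_j\to+\infty$ gives $u\in K$. Dividing by $|t|$ and letting $t\to-\infty$ gives $-Xv\in K$. Since $Xv\in M\cap V_0$, we get $-Xv\in C\cap V_0=\{0\}$. Letting $t\to-\infty$ once more gives $v\in K$. Thus $K=C\oplus(K\cap V_0)$, a contradiction.

\emph{Step 3: self-duality.} The center of $\g$ contains $I$, and by Schur's lemma it lies in a real division algebra. A nonscalar central element would give $J\in\g$ with $J^2=-I$. Then $G$ would contain $-I$, which is impossible. By (F6), $\g$ is the sum of $\R I$ and a semisimple algebra, and $G$ is closed under adjoints for some inner product.

Identify $E^*$ with $E$ by this inner product. Then $\inte K$ and $\inte K^*$ are both orbits of $G$. If they were disjoint, separation would give $z\neq0$ with $z\in K^*$ and $-z\in K$, and so $\ip zz\le0$. Hence the two orbits coincide.
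\end{proof}

\subsection{Uniqueness}
It remains to identify $T$ on each irreducible summand.

\begin{lemma}\label{unique}
Let $K$ be irreducible and symmetric, of dimension greater than one. Let $T:\inte K\to G$ be continuous and satisfy \eqref{mono}, and assume that $s\mapsto T(s)^*e$ maps onto $\inte K$. Then $T(s)^{-1}=P(s)B$ for a fixed invertible linear map $B$.
\end{lemma}
\begin{proof}
Write $R(s):=(T(s)^{-1})^*$. Let $z$ generate an extreme ray of $K$, and let $k$ be in the relative interior of $K\cap z^\perp$. Then $K\cap k^\perp=\R_+z$. For small real $\epsilon$, put $z_\epsilon:=T(s+k+\epsilon e)^*R(s)z\in K$. Pairing \eqref{mono}, for $s'=s+k+\epsilon e$, with $R(s)z$ gives
\[
\epsilon\ip{z-z_\epsilon}e\ \ge\ \ip{z_\epsilon}k\ \ge\ 0 .
\]
Setting $\epsilon=0$ shows that $z_0\in\R_+z$. Letting $\epsilon\to0$ from both sides shows that $\ip{z-z_0}e=0$. Hence $z_0=z$, that is,
\begin{equation}\label{const}
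R(s+k)z=R(s)z .
\end{equation}
By continuity in $k$, and by decomposing $z$ into extreme vectors, \eqref{const} holds for all orthogonal $k,z\in K$.

For $a\in E$, consider the vector field $\xi_a(s):=T(s)^{-1}a$. By \eqref{const} and (F1), every mollification of $\xi_a$ has its derivative in $\g$. The fields in (F7) form a finite-dimensional space of polynomials. Passing to the limit, we obtain
\[
\xi_a(s)=b_a+X_as+P(s)c_a,\qquad X_a\in\g,
\]
with coefficients linear in $a$. We show that $b_a$ and $X_a$ vanish.

Choose $s^j$ with $T(s^j)^*e=je$. For any $s\in\inte K$, \eqref{mono} gives $\ip{e-T(s)^*e/j}{s-s^j}\ge0$. So $\limsup_j\ip e{s^j}\le\ip es$. As $s$ is arbitrary, $s^j\to0$. The maps $R(s^j)$ preserve $K$ and send $e$ to $e/j$, so they tend to zero. Hence $b_a=\lim_j\xi_a(s^j)=0$.

Now let $a$ generate an extreme ray. Then so does every $\xi_a(s)$. Hence $X_as=\lim_{t\downarrow0}\xi_a(ts)/t$ lies on an extreme ray for every $s\in\inte K$. A convex cone consisting of such vectors lies on a single ray. So $X_as=\ip ls\,v$ for some $l$ and some extreme vector $v$. If $k$ is extreme and not on the ray of $v$, there is $z\in K\cap k^\perp$ with $\ip zv>0$. Then (F1) gives $\ip lk=0$. Such vectors $k$ are dense among the extreme vectors, so $l=0$. By linearity, $X_a=0$ for all $a$. Take $Ba:=c_a$.
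\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from Proposition \ref{exist}, Lemmas \ref{normal} and \ref{average}, and Theorem \ref{algebra}.

For (b), take $T$ from Lemma \ref{normal}. By (F1) it is block diagonal, with blocks $T_i$. Let $s,s'$ satisfy $s_i=s_i'$, and let $h\in\operatorname{span}K_i$. Applying \eqref{mono} to $s$ and $s'+\epsilon h$ gives $\epsilon(T_i(s)-T_i(s'+\epsilon h))h\in K_i$. Divide by $|\epsilon|$ and let $\epsilon\to0$ from both sides. We obtain $T_i(s)=T_i(s')$, so $T_i$ depends only on $s_i$.

If $\dim K_i=1$, then $T_i$ is a decreasing bijection of $(0,\infty)$, and we put $\varphi_i:=1/T_i$. Otherwise Lemma \ref{unique} applies, and we absorb $B^*$ into $\pi$. This proves \eqref{list}.

For (c), the orthant has the weight map $w_i=s_iy_i$. Suppose that some summand has dimension greater than one. Choose $h$ in its span with $h^2\notin\R h$, and take $L=\R h$ and $b=c=y=e$. By \eqref{list}, $W_y$ is a projective image of an arc of the parabola $t\mapsto 2th+t^2h^2$. It is therefore not convex.
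\end{proof}

\section{Algorithms}\label{alg}
By Theorem \ref{main}(c), the full geometry of \cite{KMT} does not extend to SDP. However, their cuts use less than the full geometry. They use the linearity of the barrier in $w$, together with one affine copy $s\mapsto Y^0s$ of the feasible region inside the weight space \cite[Propositions 4.3 and 4.4]{KMT}. We isolate this structure.

\begin{definition}
A \emph{cutting system} on a convex body $\cF$ consists of a convex set $W$ of weights, convex $C^2$ functions $F_w$ on $\inte\cF$ that depend affinely on $w\in W$, and an affine map $\iota:\inte\cF\to W$ such that every $x$ minimizes $F_{\iota(x)}$. It is \emph{self-concordant} if at least one $F_{\iota(x)}$ is a positive multiple of a self-concordant barrier for $\cF$.
\end{definition}

Here interiors are taken in the affine hull. Some barrier requirement is needed to exclude the trivial system $F_w(x)=\frac12\|x\|^2-\ip wx$, which ignores the constraints.

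\subsection{Logarithmic weighted centers}
Let $K$ be a regular cone that is the closed hyperbolicity cone of a polynomial $p$ of degree $\nu$, positive on $\inte K$. For $s\in\inte K$ and $h\in E$, we can write
\[
p(s+th)=p(s)\prod_{j=1}^\nu\bigl(1+t\lambda_j(h;s)\bigr)
\]
with real $\lambda_1\ge\cdots\ge\lambda_\nu$. We have $h\in K$ if and only if $\lambda_\nu(h;s)\ge0$, and $\lambda_j(h+w;s)\ge\lambda_j(h;s)$ for $w\in K$ \cite{Garding}. The function $F:=-\ln p$ is a logarithmically homogeneous self-concordant barrier, with $\|h\|_s^2:=\ip{F''(s)h}h=\sum_j\lambda_j(h;s)^2$ \cite{Guler}.

Assume that $\cF:=(b+L)\cap K$ is bounded. From now on $e$ denotes its analytic center, and $y^0:=-F'(e)\in L^\perp$. Our weight space is
\[
W:=\{w\in K:\ip{y^0}w=\nu\}\supseteq\cF .
\]
With $\psi_w(s):=-\ip{F'(s)}w$, define
\begin{equation}\label{Fw}
F_w(s):=\int_0^\infty\bigl(\psi_w(s+te)-\psi_w(e+te)\bigr)dt,\qquad
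H(s):=\int_0^\infty F''(s+te)\,dt .
\end{equation}
By homogeneity, the integrands and their derivatives are $O(t^{-2})$, locally uniformly in $s$. The operator $H(s)$ is positive definite.

For linear optimization, $F_w$ is the usual weighted barrier after a rescaling of the weights. For SDP, scaled so that $e=I$, it is
\[
F_w(S)=-\tr(w\log S).
\]
In this case the covering property below is Klein's inequality. The convexity of $\psi_w$ is due to G\"uler \cite{Guler}, and related self-concordance estimates for matrix functions appear in \cite{FT}.

\begin{proposition}\label{log}
\begin{enumerate}
\item[(a)] $\nabla F_w(s)=-H(s)w$, $H(s)e=-F'(s)$, $H(s)s=y^0$, and $F_e=F-F(e)$.
\item[(b)] $F_w$ is convex for $w\in K$. If $w\succeq\alpha e$ with $\alpha>0$, then $\frac9{4\alpha}F_w$ is a logarithmically homogeneous self-concordant barrier for $K$.
\item[(c)] For $w\in W\cap\inte K$, $F_w$ has a unique minimizer $s(w)$ on $\cP$. We have $s(w)=s$ if and only if $H(s)w\in L^\perp$. Every $s\in\cP$ is the center of the weight $w=s$.
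\end{enumerate}
In particular, with $\iota$ the inclusion, \eqref{Fw} is a self-concordant cutting system on $\cF$.
\end{proposition}
\begin{proof}
(a) The first identity follows by differentiation, and the second by integrating $\frac d{dt}F'(s+te)$. They give $\nabla F_e=F'$, and clearly $F_e(e)=0$. Since $F''(x)x=-F'(x)$, we have
\[
F''(s+te)s=-\frac d{dt}\bigl[tF'(s+te)\bigr].
\]
Also $tF'(s+te)=F'(e+s/t)\to-y^0$ as $t\to\infty$. Hence $H(s)s=y^0$.

(b) Fix $s$ and $h$, and write $\lambda_j=\lambda_j(h;s)$. The quotients $(\lambda_j(h+\epsilon w;s)-\lambda_j)/\epsilon$ lie in $[0,\lambda_1(w;s)]$. Along some sequence $\epsilon\downarrow0$, they converge to numbers $a_j\ge0$. Differentiating $\ln p(s+t(h+\epsilon w))$ at $\epsilon=0$ gives, for small $t$,
\[
\psi_w(s+th)=\sum_j\frac{a_j}{1+t\lambda_j}.
\]
Hence $D^2\psi_w(s)[h,h]\ge0$ and $|D^3\psi_w(s)[h,h,h]|\le3\max_j|\lambda_j|\,D^2\psi_w(s)[h,h]$.

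The number $\max_j|\lambda_j|$ is the least $r$ with $rs\pm h\in K$. It is at most $\|h\|_s$, and it does not increase when $s$ is replaced by $s+te$. After integration, $F_w$ is convex and
\[
|D^3F_w(s)[h,h,h]|\le3\|h\|_s\,D^2F_w(s)[h,h].
\]
If $w\succeq\alpha e$, then $F_w-\alpha F$ is convex. So $F_w$ tends to $+\infty$ at the boundary, and $D^2F_w(s)[h,h]\ge\alpha\|h\|_s^2$. This gives self-concordance. Logarithmic homogeneity follows from $\ip{\nabla F_w(s)}s=-\ip{y^0}w$.

(c) By (b), $F_w$ is a strictly convex barrier for the compact set $\cF$. By (a), the optimality condition is $H(s)w\in L^\perp$, and it holds for $w=s$.
\end{proof}

\subsection{Cutting-plane algorithm in the $w$-space}
Let the DM's utility $U$ be concave and continuous on $\cF$. The following is the algorithm of \cite{KMT}, with $H(s)$ in place of their diagonal scaling.

\medskip\noindent\textbf{$W$-space Algorithm:}
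\begin{itemize}
\item Step 1: Put $W_0:=W$ and $k:=0$.
\item Step 2: Let $w^k$ be the center of gravity of $W_k$. Show $s^k:=s(w^k)$ to the DM, and obtain a supergradient $g^k$ of $U$ at $s^k$. If $g^k\in L^\perp$, \textbf{stop}.
\item Step 3: Find $d^k\in L$ with $H(s^k)d^k-g^k\in L^\perp$, and put $u^k:=H(s^k)d^k$.
\item Step 4: Put $W_{k+1}:=W_k\cap\{w:\ip{u^k}w\ge0\}$. Increase $k$ and go to Step 2.
\end{itemize}

\begin{lemma}\label{cut}
We have $\ip{u^k}w=0$ for every weight $w$ with center $s^k$. For every $s\in\cF$, we have $\ip{u^k}s=\ip{g^k}{s-s^k}\ge U(s)-U(s^k)$.
\end{lemma}
\begin{proof}
If $s(w)=s^k$, then $\ip{u^k}w=\ip{H(s^k)w}{d^k}=0$. This applies to $w=s^k$. Since $s-s^k\in L$, we get $\ip{u^k}s=\ip{u^k}{s-s^k}=\ip{g^k}{s-s^k}$.
\end{proof}

\subsection{Convergence of the algorithm}
Lemma \ref{cut} protects only weights in $\cF$, which usually has volume zero in $W$. To apply a volume argument, we must also bound the normals $u^k$. Unlike \cite[Theorem 4.2]{KMT}, the next theorem does not assume a ball of acceptable weights.

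\begin{theorem}\label{conv}
Let $0<\epsilon<1$. For every hyperbolic program as above, one of the first $\lceil3N\ln(8N^2\nu^4/\epsilon^3)\rceil$ centers satisfies
\[
\max_\cF U-U(s^k)\le\epsilon\bigl(\max_\cF U-\min_\cF U\bigr).
\]
\end{theorem}
\begin{proof}
We may assume that $U$ has range $[0,1]$. Use the inner product for which $F''(e)=I$. Then $W$ lies in the ball of radius $\nu$. Moreover, if $s\succeq\sigma e$, the ball of radius $\sigma$ about $s$ lies in $K$.

Suppose that $U(s^k)<1-\epsilon$ for all $k<m$. Let $s^{opt}$ maximize $U$, and put $\bar s:=(1-\frac\epsilon2)s^{opt}+\frac\epsilon2e$. By Lemma \ref{cut}, $\ip{u^k}{\bar s}\ge\epsilon/2$ for $k<m$, so $\bar s\in W_m$.

Fix $k<m$. A convex body of dimension $N-1$ with centroid $w^k$ that contains $\bar s$ also contains $w^k+(w^k-\bar s)/(N-1)$. Hence $w^k\succeq\bar s/N\succeq\frac\epsilon{2N}e$. Since $e-s^k\in L$, Proposition \ref{log} gives
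\[
\nu=\ip{H(s^k)w^k}{s^k}=\ip{H(s^k)w^k}e=\psi_{w^k}(s^k)\ge\frac\epsilon{2N}\lambda_1(e;s^k).
\]
So $s^k\succeq\sigma e$, where $\sigma:=\epsilon/(2N\nu)$. Also $s^k\preceq\nu e$, because $s^k\in W$.

The derivative of $H$ in a direction $w\in K$ is $-\nabla^2F_w$, so $H$ decreases along $K$. Since $H(te)=I/t$, the eigenvalues of $H(s^k)$ lie in $[1/\nu,1/\sigma]$. For $h\in L$ with $\|h\|\le\sigma$, we have $\ip{g^k}h\ge U(s^k+h)-U(s^k)\ge-1$. Therefore
\[
\|d^k\|^2/\nu\le\ip{H(s^k)d^k}{d^k}=\ip{g^k}{d^k}\le\|d^k\|/\sigma,
\]
and $\|u^k\|\le\nu/\sigma^2$.

It follows that $W_m$ contains the ball of radius $r:=\epsilon\sigma^2/(2\nu)$ about $\bar s$ in the affine hull of $W$. Each cut passes through the centroid, so it keeps at most a fraction $1-\exp(-1)$ of the volume \cite{Grunbaum}. Hence $(1-\exp(-1))^m\ge(r/\nu)^{N-1}$. This gives $m<3N\ln(\nu/r)$, and $\nu/r=8N^2\nu^4/\epsilon^3$.
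\end{proof}

\section{Extensions and conclusion}\label{con}

\subsection{General convex bodies}
Every convex body has a self-concordant barrier \cite{NN}, so we might expect a universal cutting system as well. There is none. Give the convex bodies in $\R^n$ the Hausdorff metric, which makes them a Baire space.

\begin{theorem}\label{generic}
For every $n\ge2$, the convex bodies in $\R^n$ that have a self-concordant cutting system form a meagre set.
\end{theorem}

The proof is in Appendix \ref{appB}. Its idea is that the strengths of the logarithmic singularities of two facets add where the facets meet, and that the sum persists when the corner is flattened.

A barrier $F$ for $K$ has \emph{negative curvature} if $\psi_w$ is convex for all $w\in K$. This property is the basis of the superlinear convergence results of Nesterov and Tun\c{c}el \cite{NTun}.

\begin{corollary}
Let $n\ge2$. For every convex body $\cF\subset\R^n$ outside a meagre set, the cone over $\cF$ has no logarithmically homogeneous self-concordant barrier with negative curvature, whatever the barrier parameter.
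\end{corollary}
\begin{proof}
Given such a barrier, let $e$ be its minimizer on the base $\cF$, and define $F_w$ by \eqref{Fw}. The proof of Proposition \ref{log}(a) uses only logarithmic homogeneity. Negative curvature makes every $F_w$ convex. So we obtain a self-concordant cutting system with $W=\cF$, and Theorem \ref{generic} applies.
\end{proof}

\subsection{Conclusion}
The question of \cite{KMT} has the following answer.
\begin{enumerate}
\item The two convex families of regions coexist only on the orthant.
\item One convex family can be kept exactly on the symmetric cones. Apart from half-line summands, the weight map is then unique up to a projective change of coordinates.
\item The weight-space algorithm extends to semidefinite and hyperbolic programming, but its self-concordant form does not extend to general convex sets.
\end{enumerate}
We have not characterized the bodies that have a self-concordant cutting system. Also, Theorem \ref{conv} counts questions to the DM and assumes exact centers. The analysis of approximate centers remains to be done.

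\appendix
\section{A weight map for every cone}\label{appA}
For completeness, we show that our continuity requirement alone excludes no cone. The construction is a two-term variant of Chua's idea of adding barriers along a chain of faces \cite{Chua2}.

\begin{proposition}
Every regular cone has a weight map.
\end{proposition}
\begin{proof}
Let $F$ be a logarithmically homogeneous self-concordant barrier for $K$ \cite{NN}, and fix $e\in\inte K$. Given $s\in\inte K$, every $y\in\inte K^*$ has a unique decomposition $y=-\alpha F'(s)+v$ with $\alpha>0$ and $v\in\partial K^*$. It depends continuously on $(s,y)$. Put
\[
\Psi(s,y):=-\alpha F'(e)+\frac{\ip vs}{\ip ve}\,v,
\]
where the last term is zero if $v=0$. This map is continuous.

Write $w\in\inte K^*$ as $-\alpha F'(e)+z$ with $z\in\partial K^*$. Then $\Psi(s,y)=w$ if and only if $y=-\nabla\Phi_w(s)$, where $\Phi_w(s):=\alpha F(s)-\ip ze\ln\ip zs$, and the last term is omitted if $z=0$. The function $\ip c\cdot+\Phi_w$ is a strictly convex, coercive barrier. It has a unique minimizer on $\cP$, so $w$ has a unique preimage in $\cP\times\cD$.
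\end{proof}

\section{Proof of Theorem \ref{generic}}\label{appB}
Call a field $H$ of positive semidefinite matrices on $\inte\cF$ \emph{admissible} if it is the Hessian of a $C^2$ function and
\begin{equation}\label{adm}
tH\bigl(p+t(x-p)\bigr)\preceq H(x)\qquad(p\in\cF,\ x\in\inte\cF,\ 0<t\le1).
\end{equation}
In this appendix, $\preceq$ is the semidefinite order. Let $\ell$ be an affine function that is positive on $\inte\cF$. We say that $H$ \emph{dominates} $\ell$ if $H\succeq\nabla\ell\,\nabla\ell^\top/\ell$ on $\inte\cF$. It then dominates $\theta\ell$ for $0<\theta\le1$.

\begin{lemma}\label{residue}
Let $H$ be admissible and $b\in\partial\cF$. There is an affine function $\mu_b\ge0$ on $\cF$, with $\mu_b(b)=0$, such that
\[
\mu_b(x)=\lim_{t\downarrow0}\,t\,(x-b)^\top H\bigl(b+t(x-b)\bigr)(x-b)\qquad(x\in\inte\cF).
\]
If $\mu_b\ne0$, then $H$ dominates $\mu_b$. If $H$ dominates $\ell$ and $\ell(b)=0$, then $\mu_b\ge\ell$ on $\cF$.
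\end{lemma}
\begin{proof}
Write $H=\nabla^2\phi$ and $x_t:=b+t(x-b)$. By \eqref{adm}, $tH(x_t)$ decreases as $t\downarrow0$ to a limit $H_b(x)$, with $0\preceq H_b(x)\preceq H(x)$. Since $\frac d{dt}\nabla\phi(x_t)=H(x_t)(x-b)$, we get
\[
\nabla\phi(x_t)/\ln t\ \to\ v:=H_b(x)(x-b).
\]
For two interior points $x,x'$, \eqref{adm} shows that $\nabla\phi(x_t)-\nabla\phi(x'_t)$ stays bounded. So $v$ does not depend on $x$. Put $\mu_b(x):=v^\top(x-b)$.

By the Cauchy--Schwarz inequality for $H_b(x)$, we have $(v^\top h)^2\le\mu_b(x)\,h^\top H(x)h$ for all $h$. This is the claimed domination. Finally, if $H$ dominates $\ell$ and $\ell(b)=0$, then $t(x-b)^\top H(x_t)(x-b)\ge t\ell(x)^2/\ell(x_t)=\ell(x)$.
\end{proof}

A boundary point $b$ is \emph{smooth} if it has a unique supporting hyperplane. Let $\ell_b$ denote the distance to that hyperplane, as an affine function on $\cF$. For $q\in\R^n$ and $c>0$, let $\cK(q,c)$ be the set of bodies with $q$ in their interior that have an admissible $H$ such that
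\[
H(q)\preceq I\quad\text{and}\quad H\text{ dominates }c\,\ell_b\text{ for every smooth point }b .
\]
Theorem \ref{generic} follows from the next two lemmas.

\begin{lemma}
A body with a self-concordant cutting system belongs to $\cK(q,c)$ for some rational $q$ and rational $c>0$.
\end{lemma}
\begin{proof}
The function $f(p,x):=F_{\iota(p)}(x)$ is affine in $p$. So $f(p,x)=-\phi(x)-\gamma(x)^\top(p-x)$ for some $C^2$ functions $\phi$ and $\gamma$. Stationarity at $x=p$ gives $\gamma=\nabla\phi$. (This is the representation of a proper scoring rule \cite{Savage}; for convexity in $x$, compare \cite{BB}.) With $H:=\nabla^2\phi$, we have
\[
\nabla_xf(p,x)=H(x)(x-p),\qquad\nabla_x^2f(p,x)=H(x)+DH(x)[x-p]\succeq0 .
\]
Taking $p=x$ gives $H\succeq0$. The same inequality says that $tH(p+t(x-p))$ is nondecreasing in $t$. By continuity in $p$, $H$ is admissible.

Scale the system so that some $f(p,\cdot)$ is a self-concordant barrier. For $b\in\partial\cF$, let $\theta(t):=f(p,b+t(p-b))$. The formula for $\nabla_xf$ gives $t\theta'(t)\to-\mu_b(p)$ as $t\downarrow0$. Dikin ellipsoids lie in $\cF$ \cite{NN}, so $\theta''(t)\ge t^{-2}$. Hence $\mu_b(p)\ge1$. If $b$ is smooth, then $\mu_b$ is a multiple of $\ell_b$, with coefficient at least $1/\operatorname{diam}\cF$. Choose a rational interior point $q$ and rescale $H$.
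\end{proof}

\begin{lemma}
Each set $\cK(q,c)$ is nowhere dense.
\end{lemma}
\begin{proof}
Let $\cF_j\to\cF$ with $q\in\inte\cF$, and let $H_j$ be admissible on $\cF_j$ with $H_j(q)\preceq I$. Consider $x,x'$ in a compact subset of $\inte\cF$. For large $j$, we can write $x'=p+t(x-p)$ with $p\in\cF_j$ and $1/t\le1+O(\|x-x'\|)$. By \eqref{adm}, the fields $H_j$ are locally uniformly bounded and equicontinuous. So a subsequence converges locally uniformly to an admissible field $H$ on $\cF$. Domination passes to this limit.

Smooth points are dense in the boundary of any convex body. So every smooth point $b$ of $\cF$ is a limit of smooth points $b_j$ of $\cF_j$, and then $\ell_{b_j}\to\ell_b$. Therefore $\cK(q,c)$ is closed among the bodies with $q$ in their interior.

Suppose that $\cK(q,c)$ contains a nonempty open set $\mathcal O$. We claim that $\mathcal O\subseteq\cK(q,2c)$. By density and closedness, it suffices to treat a smooth, strictly convex body $\cF\in\mathcal O$. Choose polytopes $\cF_j\in\mathcal O$ converging to $\cF$. Let $H_j$ be fields showing that $\cF_j\in\cK(q,c)$, and pass to a subsequence with $H_j\to H$.

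Every $b\in\partial\cF$ is an extreme point, and hence a limit of vertices of the $\cF_j$. It is therefore a limit of points $b_j$ that lie on exactly two facets of $\cF_j$. Let $\ell_j$ and $\ell_j'$ be the distances to the hyperplanes of these facets. Both converge to $\ell_b$.

Apply Lemma \ref{residue} to $H_j$ at $b_j$. By Farkas' lemma, $\mu_{b_j}=a_j\ell_j+a_j'\ell_j'$. We also have $\mu_{b_j}\ge c\ell_j$ on $\cF_j$. Evaluating this on the facet $\ell_j'=0$ gives $a_j\ge c$, and likewise $a_j'\ge c$. So $H_j$ dominates
\[
2c\,\frac{a_j\ell_j+a_j'\ell_j'}{a_j+a_j'},
\]
which converges to $2c\ell_b$. Hence $H$ dominates $2c\ell_b$ for every $b$, and the claim is proved.

Repeating the argument gives $\mathcal O\subseteq\cK(q,2^kc)$ for every $k$. Fix a body in $\mathcal O$ and a smooth point $b$ of it. The bound $H(q)\preceq I$ then forces $2^kc\le\ell_b(q)$ for every $k$, a contradiction.
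\end{proof}

\end{document}
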